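\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{On orbital stabilization of a torque-controlled Dubins car
without measuring its speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a torque-controlled Dubins car of unknown constant
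speed can be brought exactly onto a closed path by a feedback that has no
memory and uses only position, heading and angular velocity. The path is
smooth and passes through no point twice in the same direction. We show that
one locally Lipschitz feedback can stabilize it locally for all positive
speeds if and only if its curvature never vanishes. The attainable rate
depends on the regularity of the feedback. A Lipschitz law can converge
exponentially, whereas no $C^1$ law is exponentially stabilizing. For
$C^{1,\al}$ laws, $0<\al\le1$, the best rate is exactly $t^{-1/\al}$, and a
$C^\infty$ law can attain $t^{-1/2}$. For a compact interval of positive
speeds, global stabilization by a locally Lipschitz law is possible if and
only if the path is an oval. All these results apply to the circle.
\end{abstract}

\section{Introduction and Problem Settings}\label{sec:intro}

A periodic motion of a mechanical system is usually stabilized by a feedback
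of its transverse coordinates; see, for example, \cite{BH,SFG}. For the
torque-controlled Dubins car this approach meets an obstacle, because no
input can change the speed. Angelchev-Shiryaev, Aleshin, Shiriaev, Shamanaev
and Freidovich \cite{Source} overcame it for a circular motion by stabilizing
three of the five transverse coordinates. Their analysis shows that the
resulting controller brings cars of all nearby speeds to the same circle.
It does so by measuring the speed.

We ask whether this measurement is needed. The usual remedy for an unknown
constant is to add an integrator to the controller \cite{FW}. However, the
dynamic extension already contains an integrator, namely the angular
velocity, and one may hope that it can do this work as well. The main result
(Theorem~\ref{thm:main}), together with the bounds of
Theorem~\ref{thm:limits}, shows that {\em it can, at a rate that is
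determined by the smoothness of the feedback}.

To our knowledge, this question has not been considered. Static
path-following laws such as that of \cite{AA} contain the speed as a known
parameter. For the kinematic model, sliding-mode path following goes back at
least to \cite{BBBC}, bounded uncertainty in the speed is treated in
\cite{XY}, and a bias is rejected in \cite{ZLS} by an additional integrator.
Closest to our setting is \cite{Wang}, where a torque-controlled vehicle has
a speed known only to lie in an interval. That work uses fewer sensors than
we do, but its controllers are dynamic and time-varying, and the stability
obtained is practical. Here the controller has no state and the convergence
is exact. The results are related to two other topics:
\begin{itemize}
\item the dependence of the rate on regularity resembles the situation for
time-periodic stabilization of driftless systems \cite{MM}, although here the
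obstruction comes from phase volume and Lipschitz laws avoid it;
\item the nonsmooth laws combine the idea of a sliding surface \cite{Utkin}
with that of a grid which is refined as the error decreases, familiar from
quantized feedback \cite{BL}.
\end{itemize}

The rest of this section describes the model and the problem.
Section~\ref{sec:coord} gives the restrictions that every solution must obey
and introduces transverse coordinates. Section~\ref{sec:main} states the main
result, Section~\ref{sec:circle} specializes it to the circle, and
Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\subsection{Dynamics of the car}

Let $p\in\R^2$ be the position, $\theta\in\mathbb S^1$ the heading, and
$\tau(\theta)\triangleq[\cos\theta;\sin\theta]$. The model of \cite{Source} is
\[
 \ddot p=\langle\dot p,\tau(\theta)\rangle\,\dot\theta\,\tau'(\theta),
 \qquad J\ddot\theta=u .
\]
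We consider only its feasible forward motions, for which $\dot p$ is a
positive multiple of $\tau(\theta)$. Their speed $v>0$ is constant. With
$J=1$, they are the solutions of
\begin{equation}\label{car}
 \dot p=v\,\tau(\theta),\qquad \dot\theta=\om,\qquad \dot\om=u,
 \qquad X\triangleq[p;\theta;\om].
\end{equation}

\subsection{Nominal motions and problem formulation}

A {\em path} is a closed regular $C^\infty$ curve $\ga$ that passes through
no point twice in the same direction. Other self-intersections are allowed.
Let $\sigma$ be its arc length, $\vartheta(\sigma)$ its tangent angle and
$\kappa(\sigma)$ its curvature. An {\em oval} is a path whose curvature never
vanishes and whose tangent makes exactly one turn. A car that follows the
path at speed $v$ traces the embedded circle
\[
 \Gamma_v\triangleq
 \bigl\{[\ga(\sigma);\vartheta(\sigma);v\kappa(\sigma)]\bigr\}_\sigma
\]
in the state space. For a solution of \eqref{car} we write
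$d_v(t)\triangleq\dist\{X(t),\Gamma_v\}$.

A {\em speed-free feedback} is a locally Lipschitz law $u=U(X)$, the same for
all speeds under consideration, defined on an open set that contains the
corresponding $\Gamma_v$. It {\em keeps the path} at speed $v$ if $\Gamma_v$
is a closed-loop orbit, that is, if
\begin{equation}\label{keep}
 U\bigl(\ga(\sigma),\vartheta(\sigma),v\kappa(\sigma)\bigr)
 =v^2\,\tfrac{d}{d\sigma}\kappa(\sigma),\qquad\forall\,\sigma .
\end{equation}
Stability of $\Gamma_v$ always refers to \eqref{car} with that value of $v$.
The class $C^{1,\al}$ consists of the functions whose first derivatives are
locally H\"older continuous with exponent $\al$. The tasks are:
\begin{description}
\item[A:] find the paths that a speed-free feedback can stabilize for a whole
interval of speeds;
\item[B:] determine how fast the convergence can be for a given regularity of
the feedback;
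\item[C:] find the paths for which the stabilization can be global.
\end{description}

\section{Restrictions on speed-free feedback and transverse coordinates}
\label{sec:coord}

Identity \eqref{keep}, imposed for an interval of speeds, prescribes how $U$
depends on $\om$ on the path. It therefore leaves no freedom to add linear
damping. The consequences are as follows.

\begin{theorem}\label{thm:limits}
Let a speed-free feedback $U$ keep a path at all speeds in an open interval
$\mathcal V\subset(0,\infty)$, and let $v\in\mathcal V$. Then:
\begin{enumerate}
\item The curvature of the path never vanishes.
\item If $U\in C^1$, then the product of the three transverse Floquet
multipliers of $\Gamma_v$ equals one. In particular, $\Gamma_v$ is not
exponentially stable.
\item If $U\in C^{1,\al}$ with $0<\al\le1$, then there is $c>0$ such that the
initial states of the solutions that exist for all $t\ge0$ and satisfy
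\begin{equation}\label{toofast}
 \limsup_{t\to\infty}\,t^{1/\al}d_v(t)<c
\end{equation}
form a set of Lebesgue measure zero.
\item If $U$ is defined on the whole state space and $\Gamma_v$ is globally
asymptotically stable, then the path is an oval.
\end{enumerate}
\end{theorem}

\begin{rem}
Condition (PL) of \cite{Source} requires three stable multipliers. By
statement~2, it fails for every $C^1$ speed-free feedback that keeps the
circle at an interval of speeds.
\end{rem}

In view of statement~1, suppose that $\kappa$ has no zeros. After a
reflection of the plane, $\kappa>0$. From now on we parameterize the path by
its heading $\theta\in\R/\Theta\Z$, where $\Theta$ is its total turning, and a
prime denotes $d/d\theta$. Thus $\ga'=\rho\,\tau$, where $\rho=1/\kappa$. A
{\em lap} is an interval of length $\Theta$ in $\theta$. For $\om>0$ put
\begin{equation}\label{coords}
 m\triangleq p-\ga(\theta),\qquad
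 w\triangleq-\ln\bigl(\rho(\theta)\,\om\bigr),\qquad
 z\triangleq w+\ln v .
\end{equation}

\begin{lemma}\label{lem:coords}
For some $\de_0>0$, the functions $(\theta,m,w)$ with $|m|<\de_0$ are
coordinates on an open set that contains all $\Gamma_v$. For an oval they are
coordinates on the whole set $\om>0$. The orbit $\Gamma_v$ is given by $m=0$,
$z=0$. Under the speed-free feedback
\begin{equation}\label{UF}
 u=-\om^2\bigl[\rho'(\theta)/\rho(\theta)+F(\theta,m,w)\bigr]
\end{equation}
one has $\dot\theta=v e^{-z}/\rho$ and
\begin{equation}\label{td}
 m'=(e^z-1)\,\ga'(\theta),\qquad z'=F(\theta,m,z-\ln v).
\end{equation}
\end{lemma}

Thus the controller knows the transverse coordinate $z$ only up to an
additive constant. Near $\Gamma_v$, the quantity $|m|+|z|$ is comparable to
$d_v$, and $\theta$ grows linearly in $t$. Hence it suffices to prove
stability and rates for the origin of \eqref{td}.

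\section{Main Result}\label{sec:main}

The following theorem shows that the restrictions of
Theorem~\ref{thm:limits} are sharp.

\begin{theorem}\label{thm:main}
Consider a path whose curvature never vanishes.
\begin{enumerate}
\item For every $\la>0$ there is a locally Lipschitz speed-free feedback such
that, for every $v>0$ and all sufficiently small $d_v(0)$,
\begin{equation}\label{exp}
 d_v(t)\le C_v\,e^{-\la vt}\,d_v(0),\qquad\forall\,t\ge0 .
\end{equation}
\item Suppose that the path is an oval. For every $\la>0$ and
$0<v_1<v_2<\infty$ there is a locally Lipschitz speed-free feedback on the
whole state space such that, for every $v\in[v_1,v_2]$, the orbit $\Gamma_v$
is globally asymptotically stable and \eqref{exp} holds near it.
\item For every $\al\in(0,1]$ there is a speed-free feedback of class
$C^{1,\al}$ such that, for every $v>0$, the orbit $\Gamma_v$ is locally
asymptotically stable and $d_v(t)=O(t^{-1/\al})$ for all solutions starting
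near it.
\item There is a speed-free feedback of class $C^\infty$ such that, for every
$v>0$, the orbit $\Gamma_v$ is locally asymptotically stable and
$d_v(t)=O(t^{-1/2})$ for all solutions starting near it.
\end{enumerate}
\end{theorem}

The two theorems together answer tasks A and C.

\begin{cor}
A path can be locally asymptotically stabilized for all $v>0$ by one
speed-free feedback if and only if its curvature never vanishes. Given
$0<v_1<v_2<\infty$, it can be globally asymptotically stabilized for all
$v\in[v_1,v_2]$ by one speed-free feedback if and only if it is an oval.
\end{cor}

We now explain the mechanism behind statements 1--3. Let $\xi$ be the
component of $m$ along a fixed direction close to the heading. By \eqref{td},
$\xi'$ has the sign of the unknown $z$. If the measured quantity
$I=w+\Lambda\xi$ were held constant, then $z'=-\Lambda\xi'$, and $z$ would
decay. The value at which $I$ is held does not matter. A memoryless law
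cannot record this value, but it can confine $I$ to whichever cell of a fine
grid it currently occupies. The grid has to be refined as the error
decreases, and the walls of its cells have to survive the refinement. The
next lemma provides such a grid.

\begin{lemma}\label{lem:grid}
Let $b\ge0$ be a smooth function supported in $[1/4,4]$ such that
$\sum_{j\in\Z}b(4^jr)=1$ for $r>0$, and let
\[
 S(r,I)\triangleq\sum_{j\in\Z}b(4^jr)\sin(2\pi4^jI),\qquad r>0,\ I\in\R .
\]
Then:
\begin{enumerate}
\item $|S|\le1$ and $S(4r,4I)=S(r,I)$.
\item If $r\le4^{-j}$ and $I\in4^{-j}\bigl(\Z\pm\frac13\bigr)$, then
$S(r,I)=\pm\frac{\sqrt3}2$.
\item The function $|s|^{1+\al}S(|s|,I)$, extended by zero to $s=0$, is
globally Lipschitz for $\al=0$ and is of class $C^{1,\al}$ for $0<\al\le1$.
Its gradient is bounded by $C|s|^\al$.
\end{enumerate}
\end{lemma}

With this function, a Lipschitz feedback can give $z$ an almost prescribed
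value within a short interval of headings, although $z$ is not measured. The
extra term $H$ below is needed only for the global statement.

\begin{lemma}\label{lem:reset}
Let $z_{\max}\ge2$, and let $g:\R^2\to[-1,1]$ be Lipschitz with $g(0)=0$.
There is a constant $C$ with the following property. For every $\theta_0$ and
every sufficiently small $\ep>0$ there is a bounded Lipschitz function
$F(\theta,m,w)$, vanishing for $m=0$ and for
$\theta\notin[\theta_0,\theta_0+2\ep]$, such that, for every $v>0$, every
solution of
\begin{equation}\label{tdH}
 m'=(e^z-1)\ga',\qquad z'=F(\theta,m,z-\ln v)+H(\theta)
\end{equation}
with $m(\theta_0)=m_0$, $z(\theta_0)=z_0$ and $|z_0|\le z_{\max}$ satisfies
\begin{equation}\label{reset}
 |m-m_0|+|z-g(m_0)|\le C\ep\bigl(\min\{1,|m_0|\}+|z_0|\bigr)
 \qquad\text{at }\theta=\theta_0+2\ep .
\end{equation}
Here $H$ is any continuous function such that, along the solution,
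$zH\le0$, and $H=0$ whenever $|z|\le2$.
\end{lemma}

Statements 1 and 2 of Theorem~\ref{thm:main} follow by applying
Lemma~\ref{lem:reset} three times per lap. For statement~3 the grid is weaker
and acts over many laps. Statement~4 uses a different mechanism: the linear
gains depend on $w$ in such a way that the multipliers remain $1,\pm i$ at
every speed, while the quadratic part of the return map changes volume.

\section{The Circular Motion Primitive}\label{sec:circle}

For the unit circle, $\ga(\theta)=[\sin\theta;-\cos\theta]$, $\rho=1$ and
$w=-\ln\om$. The components $m_1,m_2$ of $m$ are the transverse coordinates
$x_{1_\bot},x_{2_\bot}$ of \cite{Source}, and $\dot m=(v-\om)\tau$.

Two elementary laws illustrate the difficulty. The law
$u=\langle m,\tau\rangle$ keeps the circle at every speed, but it conserves
$|m|^2+(\om-v)^2$ and so gives no convergence. If a damping term
$-(\om-v_0)$ tuned to a nominal speed $v_0$ is added, then the circular orbit
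has radius $v/v_0$ instead of one.

The global law of Theorem~\ref{thm:main} takes the following form. Let $\sat$
denote saturation at $\pm\frac12$. Apply Lemma~\ref{lem:reset} at the
headings $-\pi/4$, $\pi/4$ and $3\pi/4$ with, respectively,
\[
 g=\ln\bigl(1-\sat(m_1/\sqrt2)\bigr),\qquad
 g=\ln\bigl(1-\sat(m_2/\sqrt2)\bigr),\qquad g=0 .
\]
After an initial transient, the torque vanishes outside these three short
intervals. The first quarter turn corrects $m_1$, the second corrects $m_2$,
and the third application sets $\om$ close to $v$. For the circle, the
resulting torque, given by \eqref{global} below, is bounded on the whole
state space.

\section{Concluding Remarks}\label{sec:concl}

On a path without zeros of curvature, the torque-controlled Dubins car needs
neither a speed measurement nor a controller state to converge exactly. What
is lost is linear damping. Lipschitz laws can replace it by fine structure in
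their dependence on the angular velocity, and they recover any exponential
rate. Laws of class $C^{1,\al}$ can do so only in part, and their best rate
is $t^{-1/\al}$.

For $C^\infty$ laws we have shown that the best exponent lies between $1/2$
and $1$, and we have not determined it. The laws in statements 3 and 4 of
Theorem~\ref{thm:main} are local. The gains in Lemma~\ref{lem:reset} were
chosen to make the proof short and are very large; their tuning has not been
studied. Discontinuous feedback is outside the scope of
Theorem~\ref{thm:limits}.

\begin{thebibliography}{99}
\bibitem{BH} A.~Banaszuk and J.~Hauser. Feedback linearization of transverse
dynamics for periodic orbits. {\em Systems Control Lett.}, 26:95--105, 1995.
\bibitem{SFG} A.~S. Shiriaev, L.~B. Freidovich, and S.~V. Gusev. Transverse
linearization for controlled mechanical systems with several passive degrees
of freedom. {\em IEEE Trans. Automat. Control}, 55:893--906, 2010.
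\bibitem{Source} A.~Angelchev-Shiryaev, P.~E. Aleshin, A.~S. Shiriaev,
P.~A. Shamanaev, and L.~B. Freidovich. On orbital stabilization of a circular
motion primitive for a dynamic extension of the Dubins car model.
arXiv:2606.07449, 2026.
\bibitem{FW} B.~A. Francis and W.~M. Wonham. The internal model principle of
control theory. {\em Automatica}, 12:457--465, 1976.
\bibitem{AA} A.~Akhtar and M.~Al~Lawati. Modeling and control of a unicycle
robot on manifolds. arXiv:2609.23878, 2026.
\bibitem{BBBC} A.~Balluchi, A.~Bicchi, A.~Balestrino, and G.~Casalino. Path
tracking control for Dubin's cars. In {\em Proc. IEEE Int. Conf. Robotics and
Automation}, 1996.
\bibitem{XY} X.~Xue and S.~Z. Yong. Robust tracking of curvature-constrained
paths for uncertain Dubins systems. arXiv:2605.26043, 2026.
\bibitem{ZLS} Z.~Zhang, Z.~Ling, and A.~Sarlette. Integral control on
nonlinear spaces: two extensions. arXiv:1603.05499, 2016.
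\bibitem{Wang} B.~Wang. Nonholonomic source seeking by torque tuning: local
and semi-global feedbacks. arXiv:2607.02458, 2026.
\bibitem{MM} R.~T. M'Closkey and R.~M. Murray. Exponential stabilization of
driftless nonlinear control systems using homogeneous feedback. {\em IEEE
Trans. Automat. Control}, 42:614--628, 1997.
\bibitem{Utkin} V.~I. Utkin. {\em Sliding Modes in Control and Optimization}.
Springer, 1992.
\bibitem{BL} R.~W. Brockett and D.~Liberzon. Quantized feedback stabilization
of linear systems. {\em IEEE Trans. Automat. Control}, 45:1279--1289, 2000.
\bibitem{Rosier} L.~Rosier. Homogeneous Lyapunov function for homogeneous
continuous vector field. {\em Systems Control Lett.}, 19:467--473, 1992.
\bibitem{Kuznetsov} Yu.~A. Kuznetsov. {\em Elements of Applied Bifurcation
Theory}. Springer, third edition, 2004.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:limits}}
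\begin{proof}
{\em Statement 1.} Subtract the identities \eqref{keep} for two different
speeds $v,\tilde v\in\mathcal V$. Since $U$ is Lipschitz on compact sets,
\[
 |v^2-\tilde v^2|\,|d\kappa/d\sigma|\le C\,|v-\tilde v|\,|\kappa| .
\]
By Gronwall's inequality, $\kappa$ either has no zeros or vanishes
identically. The latter is impossible for a closed curve.

\medskip\noindent
{\em Statement 2.} By statement~1, $\om\ne0$ near $\Gamma_v$. The divergence
of the closed-loop field with respect to the measure
$\mu=\om^{-2}dp\,d\theta\,d\om$ is
\[
 D=\om^2\,\partial_\om\bigl(U/\om^2\bigr).
\]
By \eqref{keep}, at a configuration $(\ga(\sigma),\vartheta(\sigma))$ the
ratio $U/\om^2$ equals $\kappa^{-2}d\kappa/d\sigma$ for all $\om$ near
$v\kappa$. Hence $D=0$ on $\Gamma_v$. By Liouville's formula, the monodromy
matrix has determinant one. The multiplier along the orbit equals one, so the
product of the other three equals one. Exponential stability would require
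all three to lie in the open unit disc.

\medskip\noindent
{\em Statement 3.} Now $|D|\le C\dist\{X,\Gamma_v\}^\al$ in a compact tube
around $\Gamma_v$. Choose $c$ so that $Cc^\al<3/\al$. For large integers $n$,
let $E_n$ be the closed set of initial states for which
\[
 d_v(t)\le c\,(t+n)^{-1/\al},\qquad\forall\,t\ge0 .
\]
Let $\varphi_t$ be the flow. Liouville's formula bounds $\mu(\varphi_tE_n)$
from below. The volume of a tube around a curve in a four-dimensional space
bounds it from above. This gives
\[
 \mu(E_n)\,(1+t/n)^{-Cc^\al}\le\mu(\varphi_tE_n)\le C'(t+n)^{-3/\al}.
\]
Letting $t\to\infty$, we obtain $\mu(E_n)=0$. Every initial state satisfying
\eqref{toofast} belongs to one of the null sets $\varphi_n^{-1}(E_n)$.

\medskip\noindent
{\em Statement 4.} Global asymptotic stability implies uniform attraction of
compact sets. The flow therefore deforms the loop $\theta\mapsto[0;\theta;0]$
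into a loop in a tubular neighborhood of $\Gamma_v$. Along the first loop the
heading makes one turn. Along the second, the number of turns is a multiple
of the turning number of the path. Hence this turning number is $\pm1$, and
by statement~1 the path is an oval.
\end{proof}

\section{Proof of Lemma~\ref{lem:coords}}
\begin{proof}
The map $(\theta,m)\mapsto(\ga(\theta)+m,\ \theta\bmod2\pi)$ is a local
diffeomorphism. By the definition of a path, it is injective on the compact
set $m=0$, and hence on $|m|<\de_0$ for some $\de_0>0$. It is bijective if
$\Theta=2\pi$. Further, $e^z=v/(\rho\om)$, which gives the formula for
$\dot\theta$ and the description of $\Gamma_v$. Finally,
\[
 m'=\frac v\om\,\tau-\rho\,\tau=(e^z-1)\ga',\qquad
 z'=w'=-\frac{\rho'}\rho-\frac u{\om^2}=F. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:grid}}
\begin{proof}
Statement~1 is immediate. If $r\le4^{-j}$, then only the terms with index
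$i\ge j$ contribute to the sum. Since $4^{i-j}\equiv1\pmod3$, for these terms
$4^iI\in\Z\pm\frac13$. This proves statement~2.

For $s\ne0$, the function in statement~3 is smooth, and its derivatives of
order $k\le2$ are bounded by $C|s|^{1+\al-k}$. This gives the Lipschitz
property for $\al=0$ and continuous differentiability for $\al>0$. Consider
two points at distance $d$, and let $s_0$ be the larger of their values of
$|s|$. If $d\ge s_0/2$, their gradients differ by at most
$Cs_0^\al\le C'd^\al$. If $d<s_0/2$, they differ by at most
$Cs_0^{\al-1}d\le C'd^\al$.
\end{proof}

\section{Proof of Lemma~\ref{lem:reset}}
\begin{proof}
We count $\theta$ from $\theta_0$. Positive constants $c$, $C$, $C_i$ depend
only on the path, $g$ and $z_{\max}$. Put
\[
 \Lambda=\ep^{-3},\qquad K=\ep^{-8},\qquad
 \xi=\langle m,\tau(\theta_0)\rangle,\qquad
 \bar\xi=\min\{1,|\xi|\},\qquad I=w+\Lambda\xi .
\]
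Let $\beta$ be the continuous piecewise linear function that vanishes outside
$[0,\ep]$ and equals one on $[\ep/K,\ep-\ep/K]$. Let $\beta_1\ge0$ be a
Lipschitz function supported in $[\ep,2\ep]$ with integral one. Define
\begin{equation}\label{gate}
 F\triangleq-K\beta(\theta)\,\bar\xi\,S(\bar\xi,I/\ep)+\beta_1(\theta)\,g(m).
\end{equation}
This function is bounded, Lipschitz by Lemma~\ref{lem:grid}, and zero for
$m=0$.

Let $r=\min\{1,|m_0|\}+|z_0|$, so that $r\le1+z_{\max}$. If $r=0$, the
solution stays at the origin by Gronwall's inequality, because $zH\le0$.
Assume $r>0$. Let $[0,\theta_*]$ be the largest subinterval of $[0,\ep]$
starting at zero on which $|z|\le2r$. On it, for small $\ep$,
\begin{equation}\label{apriori}
 |m-m_0|\le C\ep r,\qquad \bar\xi\le2r,\qquad
 |\xi'|\le C_1r,\qquad z\,\xi'\ge cz^2 .
\end{equation}

\medskip\noindent
{\bf Step 1.} We show that $I$ increases by at most $C\ep r$ over any
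interval $[t_1,t_2]\subset[0,\theta_*]$ on which $z\ge\ep r$. On such an
interval $H\le0$ and $\xi'\ge c\ep r$. Put $\ell=2C_1\Lambda r/K$, which is
less than one for small $\ep$. We divide the interval into pieces of three
kinds.
\begin{itemize}
\item The set where $\beta<1$ consists of at most two intervals, each of
length at most $\ep/K$. There $I'\le3Kr$, so the total increase is at most
$6\ep r$.
\item Since $\xi$ increases, the set where $\beta=1$ and $|\xi|<\ell$ is an
interval of length at most $2\ell/(c\ep r)$. There
$I'\le K\ell+C_1\Lambda r=3C_1\Lambda r$. The increase is at most
$C\Lambda^2r/(K\ep)=C\ep r$.
\item The rest consists of at most two intervals, on which $\beta=1$ and
$\bar\xi\ge\ell$. Choose $j\in\Z$ with $2r\le4^{-j}<8r$. By
Lemma~\ref{lem:grid}, at each level $I\in\ep4^{-j}(\Z+\frac13)$ we have
\[
 I'\le-\tfrac{\sqrt3}2K\ell+C_1\Lambda r<0 .
\]
Thus $I$ cannot cross these levels upwards, and it increases by at most
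$8\ep r$ on each of the two intervals.
\end{itemize}

\medskip\noindent
{\bf Step 2.} The function $I$ differs from $z+\Lambda\xi$ by a constant.
Hence Step~1 gives
\begin{equation}\label{drop}
 |z(t_2)|\le|z(t_1)|-c\Lambda\ep r\,(t_2-t_1)+C\ep r .
\end{equation}
The same inequality holds on intervals where $z\le-\ep r$, by the same
argument with the levels $\ep4^{-j}(\Z-\frac13)$. It follows that
$|z|\le r+C\ep r<2r$ on $[0,\theta_*]$, so $\theta_*=\ep$.

Since $c\Lambda\ep^2r=cr/\ep$, inequality \eqref{drop} also shows that
$|z|\ge\ep r$ cannot hold on all of $[0,\ep]$. Applying \eqref{drop} from the
last instant at which $|z|\le\ep r$, we obtain $|z(\ep)|\le C\ep r$.

\medskip\noindent
{\bf Step 3.} We have $|g(m_0)|\le\min\{1,C_2r\}$. On $[\ep,2\ep]$, as long
as $|z|\le2\min\{1,C_2r\}$, we have $H=0$ and $|m-m_0|\le C\ep r$. Therefore
\[
 z(\theta)=g(m_0)\int_\ep^\theta\beta_1+O(\ep r).
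\]
For small $\ep$ this keeps $|z|$ strictly below $2\min\{1,C_2r\}$. The
formula is thus valid up to $\theta=2\ep$, which proves \eqref{reset}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

In the first two subsections we fix headings
$\theta_0<\theta_1<\theta_2<\theta_0+\Theta$ for which the points
$\ga(\theta_i)$ are not collinear.

\subsection{Proof of statements 1 and 2}
\begin{proof}
{\bf Step 1: one lap.} The chords $l_i=\ga(\theta_i)-\ga(\theta_{i-1})$,
$i=1,2$, form a basis of the plane. Write
\[
 m=\mu_1l_1+\mu_2l_2,\qquad \|m\|=|\mu_1|+|\mu_2|,\qquad E=\|m\|+|z| .
\]
Apply Lemma~\ref{lem:reset} at $\theta_0$, $\theta_1$ and $\theta_2$ with
$g=\ln(1-\sat\mu_1)$, $g=\ln(1-\sat\mu_2)$ and $g=0$, respectively. Let $F$ be
the sum of the three resulting functions, extended periodically in $\theta$.

Consider a solution of \eqref{tdH} with $|z|\le z_{\max}$ at $\theta_0$, and
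let $r=\min\{1,|m|\}+|z|$ there. After the first application of the lemma,
$e^z-1=-\sat\mu_1+O(\ep r)$. In particular $|z|<2$, so $z$ stays constant
until $\theta_1$. Meanwhile $m$ changes by $(e^z-1)(l_1+O(\ep))$. At
$\theta_1$ the quantity $\min\{1,|m|\}+|z|$ is $O(r)$, and the argument can be
repeated. After a full lap,
\[
 \mu_i^+=\mu_i-\sat\mu_i+O(\ep r),\qquad z^+=O(\ep r).
\]
Put $r_1=\min\{\frac12,\|m\|\}+|z|$. Then $r\le Cr_1$ and
$|\sat\mu_1|+|\sat\mu_2|+|z|\ge r_1$. Hence, for any prescribed $q\in(0,1)$
and small enough $\ep$,
\begin{equation}\label{lap}
 E^+\le E-(1-q)\,r_1\le E-(1-q)\min\{\tfrac12,E\}.
\end{equation}
Also $|z^+|\le z_{\max}$, so \eqref{lap} can be iterated. After finitely many
laps $E\le\frac12$, and from then on $E^+\le qE$.

Within a lap, $E$ grows by at most a constant factor. This follows from
Gronwall's inequality, since $F$ is bounded, $|F|\le C|m|$ and $zH\le0$. Near
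$\Gamma_v$, a lap takes time at most $2L/v$, where $L$ is the length of the
path. Taking $H=0$, $z_{\max}=2$ and $q=e^{-2\la L}$ proves statement~1.

\medskip\noindent
{\bf Step 2: extension to the whole state space.} Let the path be an oval.
Choose $w_0$ with $|\ln v|\le w_0$ on $[v_1,v_2]$, and construct $F$ as above
with $z_{\max}=2w_0+3$. Let $N(w)$ be the odd continuous piecewise linear
function that equals zero on $[0,w_0+2]$ and one on $[w_0+3,\infty)$. Put
\[
 \tilde F=F-(1+\sup|F|)\,N(w).
\]
If $N(w)\ne0$, then $|z|>2$ and $z$ has the sign of $w$. Thus the added term
is an admissible $H$.

Let $\varpi=\rho\,\om$, and let $\hat\varpi$ be the point of the interval
$\mathcal B=[e^{-w_0-3},e^{w_0+3}]$ nearest to $\varpi$. For all states,
including those with $\om\le0$, define
\begin{equation}\label{global}
 u=-\frac{\rho'}{\rho}\,\om^2
   -\frac{\hat\varpi^2}{\rho^2}\,\tilde F(\theta,m,-\ln\hat\varpi).
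\end{equation}
This law is locally Lipschitz. For $\varpi\in\mathcal B$ it coincides with
\eqref{UF}, with $\tilde F$ in place of $F$.

The derivative $\dot\varpi=-\hat\varpi^2\tilde F/\rho$ is bounded, so all
solutions exist for all $t\ge0$. At and below the lower end of $\mathcal B$ we
have $\tilde F\le-1$. At and above the upper end we have $\tilde F\ge1$.
Hence $\varpi$ enters $\mathcal B$ in finite time and remains there. From
then on $|z|\le z_{\max}$, the rate $\dot\theta$ has a positive lower bound,
and Step~1 applies. This proves statement~2.
\end{proof}

\subsection{Proof of statement 3}
\begin{proof}
System \eqref{td} keeps its form under affine changes of coordinates in the
plane. We may therefore assume that $\ga(\theta_0)=[0;0]$,
$\ga(\theta_1)=[1;0]$ and $\ga(\theta_2)=[0;1]$. In the variables
\[
 \chi=e^z-1,\qquad y=m-\chi\,\ga(\theta),\qquad Y=[y_1;y_2;\chi],
\]
the system has no drift:
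\begin{equation}\label{nodrift}
 Y'=(1+\chi)\,[-\ga(\theta);1]\,F .
\end{equation}
Put
\[
 \phi(s)=|s|^\al s,\qquad
 h(y)=-\phi(y_2)-|y_2|^{1+\al}\,y_1/|y|,\qquad h(0)=0,
\]
and, with constants $k,\ep>0$ to be chosen,
\begin{align*}
 g_0&=h(m)+\phi(m_1),\\
 g_1&=-k\,\phi(m_1)-4|m_2|^{1+\al}S(|m_2|,w/\ep),\\
 g_2&=-\phi(m_1).
\end{align*}
We take $F=\sum_{i=0}^2\beta_i(\theta)\,g_i(m,w)$. Here each $\beta_i\ge0$ is
smooth and $\Theta$-periodic, has integral one over a lap, and is supported
within distance $\de$ of $\theta_i+\Theta\Z$.

The function $h$ is positively homogeneous of degree $1+\al$ and is of class
$C^{1,\al}$ off the origin, hence everywhere. By Lemma~\ref{lem:grid},
$F\in C^{1,\al}$. We choose $k$, $\ep$ and $\de$ in this order.

\medskip\noindent
{\bf Step 1: the averaged system.} For a parameter $w_*\in\R$ consider
\begin{equation}\label{avg}
 \dot Y=f(Y)\triangleq\sum_{i=0}^2[-\ga(\theta_i);1]\;
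 g_i\bigl(y+\chi\ga(\theta_i),\ \chi+w_*\bigr).
\end{equation}
With $a=y_1+\chi$, it reads
\begin{gather}
 \dot a=h(y),\qquad \dot y_2=\phi(y_1),\label{avg1}\\
 \dot\chi=h(y)-k\phi(a)
 -4|y_2|^{1+\al}S\bigl(|y_2|,(\chi+w_*)/\ep\bigr).\label{avg2}
\end{gather}
If $\chi$ were constant, $y$ would obey the planar system
\begin{equation}\label{planar}
 \dot y_1=h(y),\qquad \dot y_2=\phi(y_1).
\end{equation}
Along \eqref{planar}, the function $|y_1|^{2+\al}+|y_2|^{2+\al}$ has
derivative $-(2+\al)|y_1|^{2+\al}|y_2|^{1+\al}/|y|$. No nonzero solution stays
on the coordinate axes. By LaSalle's principle, the origin of \eqref{planar}
is asymptotically stable.

By Rosier's theorem \cite{Rosier}, a continuous homogeneous vector field with
an asymptotically stable origin has a homogeneous, positive definite $C^1$
Lyapunov function with negative definite derivative. Taking a root and
rescaling, we obtain a positive definite function $W(y)$, homogeneous of
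degree one and $C^1$ off the origin, and a constant $\la_0>0$ such that
\[
 |\nabla W|\le\tfrac12,\qquad
 \dot W\le-\la_0|y|^{1+\al}\quad\text{along \eqref{planar}}.
\]
Set $k=\la_0/112$ and $V(Y)=|\chi|+W(y)$.

\medskip\noindent
{\bf Step 2: the limit $\ep\to0$.} Consider solutions of \eqref{avg} that lie
in $\{V\le2\}$, with $\ep\to0$ and arbitrary values of $w_*$. They are
uniformly Lipschitz in time. Any uniform limit satisfies \eqref{avg1}. We
claim that, almost everywhere, it also satisfies
\begin{enumerate}
\item[(a)] $|\dot\chi+k\phi(a)|\le6|y_2|^{1+\al}$;
\item[(b)] $a\dot\chi\le0$;
\item[(c)] $\dot\chi=0$ wherever $|y_2|^{1+\al}>k|a|^{1+\al}$.
\end{enumerate}
Property (a) follows from \eqref{avg2}, since $|h|\le2|y_2|^{1+\al}$. For the
other two, fix $j$ such that $|y_2|\le4^{-j}$ on $\{V\le2\}$. By
Lemma~\ref{lem:grid}, at the levels $\chi+w_*\in\ep4^{-j}(\Z\pm\frac13)$ a
solution of \eqref{avg} satisfies
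\[
 \pm\dot\chi\le-|y_2|^{1+\al}\mp k\phi(a).
\]
Take a compact time interval on which the limit has $a>0$. For small $\ep$,
the approximating solutions cannot cross the levels with the plus sign
upwards. These levels are spaced $O(\ep)$ apart, so the limit $\chi$ does not
increase. The case $a<0$ is symmetric, which proves (b). Under the condition
in (c), neither family of levels can be crossed in its forbidden direction,
so the limit $\chi$ is locally constant.

Properties (a) and (c) imply $|\dot\chi|\le7k|a|^{1+\al}$. Since
$\dot y_1=h(y)-\dot\chi$, we also have, almost everywhere,
\[
 \dot W\le-\la_0|y|^{1+\al}+\tfrac12|\dot\chi| .
\]
If $|\chi|>|y_1|$, then $a$ has the sign of $\chi$, and (b) gives
$\frac d{dt}|\chi|=-|\dot\chi|$. Otherwise $|a|\le2|y|$, so
$|\dot\chi|\le28k|y|^{1+\al}=\frac14\la_0|y|^{1+\al}$. In both cases
\[
 \dot V\le-\tfrac12\la_0|y|^{1+\al}-\tfrac12|\dot\chi| .
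\]
By (a), $k|a|^{1+\al}\le|\dot\chi|+6|y|^{1+\al}$. Since $V$ is comparable to
$|a|+|y|$, there is $\la_1>0$ such that every limit satisfies
\begin{equation}\label{Vdot}
 \dot V\le-\la_1V^{1+\al}.
\end{equation}

Choose $T$ so that \eqref{Vdot} and $V(0)\le1$ imply $V(T)\le1/16$. Then, for
some $\ep>0$ and all $w_*$, the solutions of \eqref{avg} satisfy
\begin{equation}\label{contr}
 V(0)\le1\quad\Rightarrow\quad
 V<2\ \text{ on }[0,T]\quad\text{and}\quad V(T)\le1/8 .
\end{equation}
Indeed, otherwise take counterexamples with $\ep\to0$, each stopped when $V$
first reaches $2$ or at time $T$. A limit of a subsequence would contradict
\eqref{Vdot}. Fix such an $\ep$.

\medskip\noindent
{\bf Step 3: the original system.} Let $r=4^{-j}$ be small, and suppose that
$V(Y)\le r$ at the beginning of a lap. Put $\tilde Y=Y/r$ and
$w_*=-(\ln v)/r$. By Lemma~\ref{lem:grid},
\[
 g_i(m,w)=r^{1+\al}g_i(m/r,\,w/r).
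\]
As long as $V(\tilde Y)\le3$, we have $w/r=\tilde\chi+w_*+O(r)$. The functions
$g_i$ are bounded and Lipschitz in $(m,w)$ when $m$ is bounded, uniformly in
$w$. Hence, by \eqref{nodrift}, $\tilde Y$ varies by $O(r^\al)$ during a lap,
and its increment over the lap is
\[
 r^\al\bigl[f(\tilde Y)+O(\de+r^\al)\bigr].
\]
The constants here, and the Lipschitz constant of $f$, do not depend on
$\de$, $r$ or $v$.

This is an Euler scheme for \eqref{avg} with step $r^\al$. By the discrete
Gronwall inequality, its error over $\lfloor Tr^{-\al}\rfloor$ laps is
$O(\de+r^\al)$. Fix $\de$ small. By \eqref{contr}, for all small $r$ we have
$V(Y)\le3r$ during these laps and $V(Y)\le r/4$ at their end.

The argument can now be repeated with $r/4$ in place of $r$. This proves
stability, and it shows that $V\le3\cdot4^{-j}$ after at most $C4^{j\al}$
laps, for every large $j$. Hence $V=O(\theta^{-1/\al})$.
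\end{proof}

\subsection{Proof of statement 4}
\begin{proof}
Let $x=-\langle m,\tau'\rangle$ and $y=\langle m,\tau\rangle$. Then
\eqref{td} becomes
\begin{equation}\label{osc}
 x'=y,\qquad y'=-x+\rho\,(e^z-1),\qquad z'=F .
\end{equation}

\medskip\noindent
{\bf Step 1: the feedback.} Let $a(\theta)=\int_0^\theta\rho^{2/3}$ be the
affine arc length. Choose a smooth, positive, nonconstant function $B$ of
period $a(\Theta)$ whose integral over a period is $\pi/2$. Treating $w$ as a
parameter, put
\[
 \beta=B\bigl(a(\theta)+w\bigr),\qquad
 s=\int_0^\theta\beta\rho^{2/3}\,d\theta,\qquad
 \psi=\rho^{-1/3}/\beta .
\]
Then $s$ increases by $\pi/2$ per lap, and $(\psi s')^3=\rho$. Consider the
operator
\[
 \mathcal L_wx\triangleq\psi^{-2}(\partial_s^3+\partial_s)(x/\psi).
\]
In the variable $\theta$, its leading coefficient is $1/\rho$. Its kernel is
spanned by $\psi$, $\psi\cos s$ and $\psi\sin s$, whose Wronskian is $\rho$.
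By Abel's formula, its two leading terms are therefore those of
$(x''/\rho)'$. Hence
\begin{equation}\label{Lw}
 \mathcal L_wx=\bigl((x''+x)/\rho\bigr)'-k_0(\theta,w)\,x-k_1(\theta,w)\,x'
\end{equation}
with smooth coefficients $k_0,k_1$ that are $\Theta$-periodic in $\theta$.

Put $\xi=x/\psi$ and $\eta=(y-\psi'\xi)/(\psi s')$, so that
$\eta=\partial_s\xi$ when $w$ is constant. Define
\begin{equation}\label{smoothF}
 F=k_0x+k_1y+\psi^{-2}\bigl[c_1(w)\xi^2+c_2(w)\eta^2-c_3(w)\xi^3\bigr].
\end{equation}
All coefficients are evaluated at the measured value of $w$. The smooth
functions $c_i$ are chosen below.

\medskip\noindent
{\bf Step 2: the return map.} Fix $v$ and put $w_*=-\ln v$. In the rest of the
proof, $\beta$, $s$ and $\psi$ are taken at $w=w_*$. The linearization of
\eqref{osc}, \eqref{smoothF}, with an additional input $f$ in the last
equation, is $\mathcal L_{w_*}x=f$. Introduce linear coordinates $Z$ for it by
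\[
 \xi=Z_3-Z_1\sin s-Z_2\cos s,\quad
 \partial_s\xi=-Z_1\cos s+Z_2\sin s,\quad
 \partial_s^2\xi=Z_1\sin s+Z_2\cos s .
\]
Then
\begin{equation}\label{LS1}
 dZ/ds=[\sin s;\cos s;1]\,\psi^2f ,
\end{equation}
which has the form of subsystem LS1 of \cite{Source}.

Let $P$ be the one-lap map of the nonlinear system, written in the
coordinates $Z$ at $\theta=0$. Its linear part $R$ is a rotation by a right
angle about the $Z_3$-axis. Thus
\[
 P^4(Z)=Z+Q(Z)+O(|Z|^3),
\]
where $Q$ is quadratic. Since $P^4$ commutes with $P$, the map $Q$ commutes
with $R$. With $\zeta=Z_1+iZ_2$, this forces $Q$ to have the fold--Hopf form
\cite{Kuznetsov}
\[
 Q_\zeta=(a_3+ia_4)\,Z_3\zeta,\qquad Q_3=a_1Z_3^2+a_2|\zeta|^2,
\]
with real coefficients that depend smoothly on $w_*$.

By \eqref{LS1}, the terms with $c_1$ and $c_2$ contribute
\[
 \int_0^{2\pi}(c_1\xi^2+c_2\eta^2)\,ds=2\pi c_1Z_3^2+\pi(c_1+c_2)|\zeta|^2
\]
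to $Q_3$, where $c_i=c_i(w_*)$. The rest of $Q_3$ does not depend on the
functions $c_i$. Hence $a_1$ and $a_2$ can be assigned as arbitrary smooth
functions of $w_*$.

\medskip\noindent
{\bf Step 3: the coefficient $a_3$.} By Liouville's formula,
$\ln\det DP^4=\int_0^{4\Theta}\partial_wF\,d\theta$ along the solution.
Compare the terms of first order on the $Z_3$-axis, where the linearized
solution is $x=\psi Z_3$. This gives
\[
 a_1+a_3=2\ell,\qquad
 \ell\triangleq\int_0^\Theta
 (\psi\,\partial_wk_0+\psi'\,\partial_wk_1)\,d\theta .
\]
Differentiating $\mathcal L_w\psi=0$ in $w$ and using \eqref{Lw}, we see that
the integrand equals $\mathcal L_w(\partial_w\psi)$. Moreover,
$\partial_w\psi/\psi=-\partial_s\beta$ and $\psi^{-2}d\theta=\beta\,ds$.
Therefore
\[
 \ell=-\int_0^{\pi/2}\beta\,(\partial_s^4\beta+\partial_s^2\beta)\,ds
 =\int_0^{\pi/2}\bigl[(\partial_s\beta)^2-(\partial_s^2\beta)^2\bigr]ds<0 .
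\]
The last step is Wirtinger's inequality, which applies because $\beta$ is
nonconstant and has period $\pi/2$ in $s$.

Choose $c_1$ and $c_2$ so that $a_1=0$ and $a_2=-2\ell$ for every $w_*$. Then
$a_3=2\ell$, and hence $\langle Z,Q(Z)\rangle=0$.

\medskip\noindent
{\bf Step 4: a Lyapunov function.} Let $V=|Z|-Z_3/2$. By Step~3,
$\langle\nabla V,Q\rangle=\ell|\zeta|^2$. The cubic part of $P^4$ is the sum
of a term independent of $c_3$ and the term $-c_3(w_*)G(Z)$, where
\[
 G(Z)=\int_0^{2\pi}[\sin s;\cos s;1]\,\xi^3\,ds .
\]
Since the Hessian of $V$ is $O(1/|Z|)$, we obtain
\[
 V(P^4Z)-V(Z)\le\ell|\zeta|^2-c_3(w_*)\langle\nabla V,G\rangle
 +C(w_*)|Z|^3+O(|Z|^4),
\]
where $C(\cdot)$ is continuous and does not depend on $c_3$. Choose a smooth
function $c_3\ge C+2$.

On the $Z_3$-axis, $G=[0;0;2\pi Z_3^3]$ and
$\langle\nabla V,G\rangle\ge\pi|Z|^3$. By homogeneity and continuity,
$\langle\nabla V,G\rangle\ge|Z|^3$ in a cone around this axis. Outside the
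cone, the negative quadratic term $\ell|\zeta|^2$ dominates for small $Z$.
Thus
\[
 V(P^4Z)\le V(Z)-|Z|^3
\]
in a neighborhood of the origin. The origin is therefore asymptotically
stable, and $V^{-2}$ increases by at least a fixed positive amount every four
laps. Hence $V=O(\theta^{-1/2})$.
\end{proof}

\end{document}
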